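\documentclass[12pt, letterpaper, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}

\title{A short proof of constant-factor optimality for the finite-dimensional {Witsenhausen} counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Witsenhausen's Gaussian problem in any finite dimension, Grover, Park and Sahai derived a sphere-packing lower bound on the cost. They showed that linear or lattice-based strategies come within a factor $100\xi^2$ of it, where $\xi$ is the packing-covering ratio of the lattice. This paper gives a short, self-contained proof of their theorem, with the same lower bound, for all dimensions and all problem parameters. The lattice is scaled so that its packing sphere is the very sphere used in the lower bound. One comparison of two Gaussian densities then gives the lower bound inside the sphere and the upper bound outside it. Both bounds carry the same exponential factor, which therefore never has to be estimated. The constant improves to $64\xi^2$, and hence to at most $576$ for a suitable lattice in every dimension. The factor of $8$ that was observed numerically in the scalar case is not rederived.
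\end{abstract}

\section{Introduction}

Linear dynamics, Gaussian noise and quadratic costs do not make a control problem easy when the controllers see different things. Witsenhausen~\cite{Wit} demonstrated this in 1968 with a two-stage system in which a nonlinear strategy beats every linear one. Mitter and Sahai~\cite{MS} later found that quantizing the state can beat linear strategies by an unbounded factor. Sharp results remain difficult. Recent work on the scalar problem studies when linear strategies are optimal~\cite{LuLi}, and determines the optimal cost at the usual benchmark parameters to within $0.01\%$ by a computer-assisted proof~\cite{Quartz}.

A different line of work asks for less precision, but for all parameters at once. Following the use of information theory by Bansal and Ba\c{s}ar~\cite{BB}, Grover and Sahai~\cite{GS} determined the optimal cost up to a constant factor in the limit of infinite vector length. A constant factor for the scalar problem was obtained in~\cite{PGS}. Grover, Park and Sahai~\cite[Theorem~4]{GPS} then treated all finite lengths together. They proved that linear and lattice-based strategies come within a factor $100\xi^2$ of an explicit lower bound, where $\xi$ is the packing-covering ratio of the lattice. That theorem is our subject.

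The difficulty lies in the tail of the noise. Quantization fails only when the noise is atypically large, so two exponentially small costs have to be compared. In~\cite{GPS} they are estimated separately. The upper bound uses a Chernoff bound. The lower bound passes to a truncated ``test noise'' of larger variance, bounds the capacity of the resulting channel, and applies rate-distortion theory. The two exponents are then reconciled in the last of four cases. Grover and Sahai~\cite{Toy} observed that proofs become much simpler when the noise is bounded, but their factor grows with the bound on the noise, and the Gaussian problem is not covered.

This paper shows that the exponents need not be compared. The ratio of the true noise density to the test noise density is at least some number $\theta$ inside a sphere, and at most the same $\theta$ outside it.\footnote{Using both sides of a likelihood-ratio threshold is the device behind the Neyman--Pearson lemma~\cite{NP}. The test noise, its truncation to a sphere, and the inequality inside the sphere are from~\cite{GPS}.} If this sphere is made the packing sphere of the lattice, decoding errors occur only outside it. The upper and lower bounds on the second-stage cost are then both multiples of $\theta$, and $\theta$ cancels. The only tail estimate left is one use of Markov's inequality. To our knowledge, this way of matching the two bounds is new.

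Section~\ref{sec:notation} states the problem and the comparison of densities. Section~\ref{sec:lattice} applies the comparison outside the sphere, to bound the cost of lattice-based strategies. Section~\ref{sec:lower} applies it inside the sphere, and recovers the lower bound of~\cite{GPS} from one Gaussian integral. The constant factor follows in Section~\ref{sec:ratio}, and Section~\ref{sec:conclusions} compares the two proofs. No result of the papers cited above is assumed.

\section{Notation and problem statement}
\label{sec:notation}

Fix an integer $m\geq 1$ and numbers $k,\sigma_0>0$. Bold letters are vectors in $\mathbb{R}^m$, $\|\cdot\|$ is the Euclidean norm, and $t^+=\max(t,0)$. The problem $W(m,k^2,\sigma_0^2)$ is as follows.
\begin{itemize}
\item The initial state $\m{X}_0\sim\mathcal{N}(0,\sigma_0^2\mathbb{I}_m)$ and the noise $\m{Z}\sim\mathcal{N}(0,\mathbb{I}_m)$ are independent.
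\item A strategy $\gamma=(\gamma_1,\gamma_2)$ is a pair of Borel maps from $\mathbb{R}^m$ to itself. The first controller moves the state to $\m{X}_1=\m{X}_0+\gamma_1(\m{X}_0)$. The second sees $\m{Y}_2=\m{X}_1+\m{Z}$ and subtracts $\gamma_2(\m{Y}_2)$ from the state.
\item The expected cost is $\bar J^{(\gamma)}=k^2P^{(\gamma)}+\bar J_2^{(\gamma)}$, where the \textit{power} and the \textit{second-stage cost} are
\[
P^{(\gamma)}=\frac1m\E\|\m{X}_1-\m{X}_0\|^2,\qquad
\bar J_2^{(\gamma)}=\frac1m\E\|\m{X}_1-\gamma_2(\m{Y}_2)\|^2 .
\]
The optimal cost is $\bar J_{\min}=\inf_\gamma\bar J^{(\gamma)}$.
\end{itemize}

Two linear strategies will be needed. \textit{Zero-forcing} takes $\gamma_1(\m{x})=-\m{x}$ and $\gamma_2=0$, and costs $k^2\sigma_0^2$. \textit{Zero-input} takes $\gamma_1=0$ and $\gamma_2(\m{y})=\frac{\sigma_0^2}{\sigma_0^2+1}\m{y}$, and costs $\frac{\sigma_0^2}{\sigma_0^2+1}$.

Our upper and lower bounds share two free parameters, $\sigma_G\geq1$ and $L>0$. The test noise is $\m{Z}_G\sim\mathcal{N}(0,\sigma_G^2\mathbb{I}_m)$, and $f_Z,f_G$ are the densities of $\m{Z},\m{Z}_G$. With $\chi_n^2$ a chi-square variable with $n$ degrees of freedom, set
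\begin{gather*}
\mathcal{S}=\{\m{z}:\|\m{z}\|^2\leq mL^2\sigma_G^2\},\qquad
\theta=\sigma_G^m\,e^{-mL^2(\sigma_G^2-1)/2},\\
p=\Pr(\chi_m^2\leq mL^2),\qquad q=\Pr(\chi_{m+2}^2\leq mL^2),\qquad d=q/p .
\end{gather*}
Note that $0<q\leq p\leq1$. In the notation of~\cite{GPS}, $p=1/c_m(L)$ and $d=d_m(L)$.

\begin{lemma}
\label{lem:sphere}
For all $\sigma_G\geq1$ and $L>0$,
\begin{gather}
f_Z\geq\theta f_G\ \text{ on }\mathcal{S},\qquad f_Z\leq\theta f_G\ \text{ outside }\mathcal{S},\label{eq:compare}\\
\int_{\mathcal{S}}f_G(\m{z})\,d\m{z}=p,\qquad \int_{\mathcal{S}}\|\m{z}\|^2f_G(\m{z})\,d\m{z}=m\sigma_G^2q.\label{eq:moments}
\end{gather}
\end{lemma}
\begin{IEEEproof}
The ratio $f_Z(\m{z})/f_G(\m{z})=\sigma_G^m e^{-\|\m{z}\|^2(1-\sigma_G^{-2})/2}$ is nonincreasing in $\|\m{z}\|$ and equals $\theta$ on the boundary of $\mathcal{S}$. This gives~\eqref{eq:compare}. For~\eqref{eq:moments}, the variable $\|\m{Z}_G\|^2/\sigma_G^2$ has the $\chi_m^2$ density $g_m(t)=t^{m/2-1}e^{-t/2}/(2^{m/2}\Gamma(m/2))$, and $t\,g_m(t)=m\,g_{m+2}(t)$.
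\end{IEEEproof}

\section{Lattice-based strategies}
\label{sec:lattice}

\begin{definition}[Lattice, packing-covering ratio]
A \textit{lattice} $\Lambda$ is a discrete additive subgroup of $\mathbb{R}^m$ that spans $\mathbb{R}^m$. Its \textit{packing radius} $r_p$ is half the least distance between two of its points. Its \textit{covering radius} $r_c$ is the greatest distance from a point of $\mathbb{R}^m$ to $\Lambda$. The \textit{packing-covering ratio} is $\xi=r_c/r_p$. It is at least $1$ and is unchanged by scaling.
\end{definition}

In the strategy based on $\Lambda$~\cite{MS,GPS}, both controllers round to the lattice: $\m{X}_1$ is a lattice point nearest to $\m{X}_0$, and $\gamma_2(\m{Y}_2)$ is a lattice point nearest to $\m{Y}_2$. Ties are broken lexicographically.

\begin{theorem}
\label{thm:upper}
Let $\sigma_G\geq1$ and $L>0$. Scale a lattice of packing-covering ratio $\xi$ so that $r_p^2=mL^2\sigma_G^2$. The strategy based on it satisfies
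\[
\bar J^{(\gamma)}\leq \xi^2k^2L^2\sigma_G^2+4(1-q)\,\sigma_G^2\,\theta .
\]
\end{theorem}
\begin{IEEEproof}
The power is at most $r_c^2/m=\xi^2L^2\sigma_G^2$. The second controller recovers $\m{X}_1$ exactly when $\|\m{Z}\|<r_p$, that is, when $\m{Z}$ is in the interior of $\mathcal{S}$. Its error is never more than $2\|\m{Z}\|$, since $\m{X}_1$ and $\gamma_2(\m{Y}_2)$ both lie within $\|\m{Z}\|$ of $\m{Y}_2$.\footnote{These two facts also hold for the second controller analyzed in~\cite{GPS}, which outputs $\m{Y}_2$ itself when no lattice point is closer than $r_p$. Our results therefore apply to that strategy as well.} By~\eqref{eq:compare} and~\eqref{eq:moments},
\[
\bar J_2^{(\gamma)}\leq\frac4m\int_{\mathcal{S}^c}\|\m{z}\|^2f_Z(\m{z})\,d\m{z}
\leq\frac{4\theta}{m}\int_{\mathcal{S}^c}\|\m{z}\|^2f_G(\m{z})\,d\m{z}=4(1-q)\,\sigma_G^2\,\theta .
\]
\end{IEEEproof}

\section{The lower bound on the cost}
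\label{sec:lower}

The next bound is the one in~\cite[Theorem~3]{GPS}. We keep the first steps of its proof, namely the change of noise and the triangle inequality of~\cite{GS}. The remaining information-theoretic argument is replaced by one application of Jensen's inequality, modeled on the textbook proof that Gaussians maximize entropy~\cite{CT}.

\begin{theorem}
\label{thm:lower}
For every strategy $\gamma$ of finite power $P$, and all $\sigma_G\geq1$ and $L>0$,
\[
\bar J_2^{(\gamma)}\geq\eta(P,\sigma_0^2,\sigma_G^2,L):=\theta\,p\left(\left(\sqrt{\kappa_2}-\sqrt P\right)^+\right)^2,
\quad\text{where}\quad
\kappa_2:=\frac{p^{2/m}e^{d-1}\sigma_0^2\sigma_G^2}{(\sigma_0+\sqrt P)^2+d\sigma_G^2}.
\]
\end{theorem}
\begin{IEEEproof}
Let $\m{Z}_L$ be independent of $\m{X}_0$, with density $f_G/p$ on $\mathcal{S}$ and $0$ elsewhere. Put
\[
\m{Y}=\m{X}_1+\m{Z}_L,\qquad D=\frac1m\E\|\m{X}_0-\gamma_2(\m{Y})\|^2 .
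\]
By~\eqref{eq:compare}, $f_Z$ is everywhere at least $\theta p$ times the density of $\m{Z}_L$. Together with the triangle inequality in mean square, this gives
\[
\bar J_2^{(\gamma)}\geq\frac{\theta p}{m}\,\E\|\m{X}_1-\gamma_2(\m{Y})\|^2\geq\theta\,p\left(\left(\sqrt D-\sqrt P\right)^+\right)^2 .
\]
It remains to show that $D\geq\kappa_2$, and we may assume $D<\infty$.

Let $b=(\sigma_0+\sqrt P)^2+d\sigma_G^2$. The noise $\m{Z}_L$ has mean zero, and $\E\|\m{Z}_L\|^2=md\sigma_G^2$ by~\eqref{eq:moments}. The triangle inequality gives $\E\|\m{X}_1\|^2\leq m(\sigma_0+\sqrt P)^2$, so $\E\|\m{Y}\|^2\leq mb$. Hence the integrable random variable
\[
T=\frac{\|\m{X}_0\|^2}{\sigma_0^2}+\frac{\|\m{Z}_L\|^2}{\sigma_G^2}-\frac{\|\m{X}_0-\gamma_2(\m{Y})\|^2}{\kappa_2}-\frac{\|\m{Y}\|^2}{b}
\]
satisfies
\begin{equation}
\label{eq:mean}
\E T\geq m\,(d-D/\kappa_2).
\end{equation}
Now write $\E e^{T/2}$ as an integral over the values $(\m{x},\m{z})$ of $(\m{X}_0,\m{Z}_L)$. The first two terms of $T$ cancel the exponentials in the joint density. Drop the restriction $\m{z}\in\mathcal{S}$, and for each fixed $\m{x}$ translate $\m{z}$ to $\m{y}=\m{x}+\gamma_1(\m{x})+\m{z}$. Integrating first over $\m{x}$ and then over $\m{y}$, as Tonelli's theorem allows, we get
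\begin{align*}
\E e^{T/2}&\leq\frac{1}{p\,(2\pi\sigma_0\sigma_G)^m}\iint\exp\left(-\frac{\|\m{x}-\gamma_2(\m{y})\|^2}{2\kappa_2}-\frac{\|\m{y}\|^2}{2b}\right)d\m{x}\,d\m{y}\\
&=\frac1p\left(\frac{\kappa_2\,b}{\sigma_0^2\sigma_G^2}\right)^{m/2}=e^{m(d-1)/2}.
\end{align*}
By Jensen's inequality, $\E T\leq m(d-1)$. Comparison with~\eqref{eq:mean} yields $D\geq\kappa_2$.
\end{IEEEproof}

\section{Linear and lattice-based strategies come within a constant factor of the optimum}
\label{sec:ratio}

For a factor that does not depend on $m$, we use a classical result of Rogers~\cite{Rogers}.

\begin{lemma}
\label{lem:rogers}
For every $m$, some lattice in $\mathbb{R}^m$ has $\xi\leq3$.
\end{lemma}
\begin{IEEEproof}
The short argument is recalled in Appendix~\ref{app:rogers}.
\end{IEEEproof}

\begin{theorem}[Constant-factor optimality]
\label{thm:main}
Let $m\geq1$ and $k,\sigma_0>0$, and let $\Lambda$ be any lattice in $\mathbb{R}^m$, with packing-covering ratio $\xi$. Define
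\[
\underline J=\inf_{P\geq0}\ \sup_{\sigma_G^2\geq1,\,L>0}\ \left(k^2P+\eta(P,\sigma_0^2,\sigma_G^2,L)\right).
\]
Then the optimal cost of $W(m,k^2,\sigma_0^2)$ satisfies
\[
\underline J\leq\bar J_{\min}\leq\mu\,\underline J,\qquad\mu=64\xi^2 .
\]
A cost of at most $\mu\underline J$ is achieved by zero-forcing, by zero-input, or by the strategy based on a scaled copy of $\Lambda$. For every $m$ the lattice can be chosen so that $\mu\leq576$. For $m=1$ we have $\mu=64$.
\end{theorem}

\textit{Remark}: This contains the bounds proved in~\cite[Theorem~4]{GPS}, which have the same $\underline J$ and the constants $100\xi^2$ and $1600$. That statement also reports a numerical evaluation giving a ratio below $8$ when $m=1$. We neither repeat that computation nor prove the value $8$.

\begin{IEEEproof}
Strategies of infinite power have infinite cost, so Theorem~\ref{thm:lower} gives $\underline J\leq\bar J_{\min}$.

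For the upper bound, let $P$ attain the infimum defining $\underline J$. Such a $P$ exists because the supremum is lower semicontinuous in $P$ and is at least $k^2P$. If $\sigma_0^2\leq64P$, zero-forcing costs at most $64k^2P\leq\mu\underline J$. So assume $64P<\sigma_0^2$, and set
\[
L^2=15,\qquad\sigma_G^2=\max\left\{1,\frac{64P}{15}\right\},\qquad v=\frac{\sigma_0^2\sigma_G^2}{\sigma_0^2+\sigma_G^2}.
\]
Markov's inequality gives $p\geq q\geq1-\frac{m+2}{15m}\geq\frac45$. Since $e^{d-1}\geq d$, it follows that $p^{2/m}e^{d-1}\geq p^2d=pq\geq(\frac45)^2$. Since $\sqrt P<\sigma_0/8$ and $d\leq1$, the denominator of $\kappa_2$ is at most $(\frac98)^2(\sigma_0^2+\sigma_G^2)$. Thus
\[
\sqrt{\frac{\kappa_2}{v}}\geq\frac45\cdot\frac89>\frac7{10},
\qquad\text{while}\qquad
\frac Pv=\frac{P}{\sigma_0^2}+\frac{P}{\sigma_G^2}\leq\frac1{64}+\frac{15}{64}=\frac14 .
\]
For these parameters, therefore,
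\begin{equation}
\label{eq:eta}
\eta\geq\theta\cdot\frac45\left(\frac7{10}-\frac12\right)^2v\geq\frac{\theta v}{32}.
\end{equation}
We now exhibit a strategy of cost at most $\mu k^2P+\theta v$.

\textit{Case 1}: $\sigma_G=1$.\\
Here $\theta=1$, and zero-input costs exactly $v$.

\textit{Case 2}: $\sigma_G>1$.\\
Here $L^2\sigma_G^2=15\sigma_G^2=64P<\sigma_0^2$, so $v\geq\frac{15}{16}\sigma_G^2\geq4(1-q)\sigma_G^2$. By Theorem~\ref{thm:upper}, the lattice-based strategy costs at most $64\xi^2k^2P+\theta v$.

In both cases~\eqref{eq:eta} bounds the cost by $\mu k^2P+32\eta\leq\mu(k^2P+\eta)\leq\mu\underline J$. The last two assertions follow from Lemma~\ref{lem:rogers} and from $\xi=1$ in dimension one.
\end{IEEEproof}

\section{Discussion and conclusions}
\label{sec:conclusions}

The strategies and the function $\eta$ are those of Grover, Park and Sahai~\cite{GPS}. Three parts of their proof are no longer needed.

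The first is the calculation of exponents. It consists of the optimized Chernoff bound in their Lemma~1, the reduction of both bounds to a common exponential form, and the transcendental inequality that closes their Case~4. In its place we use the second half of~\eqref{eq:compare}. The comparison in Section~\ref{sec:ratio} uses nothing about the size of $\theta$, except that $\theta=1$ when $\sigma_G=1$. This also explains why the factor is uniform in $m$: the one quantity that can be exponentially small in $m$ is common to both bounds.

The second is the chain of data processing, a capacity bound for truncated noise, and the rate-distortion converse (their Lemmas~2 and~4). The Gaussian integral in Section~\ref{sec:lower} reaches the same inequality directly.

The third is the separate treatment of small powers, which in~\cite{GPS} takes two cases, the earlier bound of~\cite{GS}, and a limit $L\to\infty$. Here the single estimate~\eqref{eq:eta} serves both the zero-input and the lattice-based strategy.

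The numbers $15$ and $64$ were chosen for easy arithmetic and have not been optimized. Markov's inequality is crude, and so is bounding the power by $r_c^2/m$. It would be interesting to know how close an argument of this length can come to the factor of $8$ seen numerically in the scalar case.

\appendices
\section{Proof of Lemma~\ref{lem:rogers}}
\label{app:rogers}

We follow the greedy method of Rogers~\cite{Rogers}. Consider the lattices that contain $\mathbb{Z}^m$ and have no nonzero vector shorter than $1$. One of them is $\mathbb{Z}^m$ itself. The index of $\mathbb{Z}^m$ in such a lattice is the number of lattice points in $[0,1)^m$, which is bounded in terms of $m$ because the points are at least $1$ apart. Let $\Lambda$ be one with the largest index. Then $r_p\geq\frac12$.

Suppose that $\m{a}\in\frac13\Lambda$ and $\m{a}\notin\Lambda$. The lattice $\Lambda+\{0,\m{a},-\m{a}\}$ is strictly larger than $\Lambda$, so it has a nonzero vector shorter than $1$. That vector lies in $\Lambda\pm\m{a}$, so $\m{a}$ is within distance $1$ of $\Lambda$. Every point of $\mathbb{R}^m$ is within $r_c/3$ of $\frac13\Lambda$, and therefore $r_c\leq r_c/3+1$. Hence $r_c\leq\frac32$ and $\xi\leq3$.

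\end{document}
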